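# Sequential Bayesian Learning with a Coordinator: A Short Proof that Summaries Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential social learning, actions are public while signals stay private, and much of what the agents know is lost. Wei and Anastasopoulos added a coordinator who collects reports and sells recommendations. For a binary state and binary symmetric signals, they proved that he loses no revenue by using only a summary of the history. Their proof compares two Markov decision processes and leaves the optimal mechanism undetermined.

In this paper, we prove their theorem by exhibiting the optimal mechanism. Each agent can copy her predecessor for free, so revenue is bounded by a telescoping sum. One fixed rule attains the bound: recommend the majority of the reports, and keep the previous recommendation at a tie. The same argument covers finite horizons and the discounted infinite horizon, and it solves the Bellman equations at every belief.

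## I. Introduction

Agents who decide in sequence can learn about an unknown state from the choices made before them. Once those choices outweigh a private signal, later agents imitate and learning stops. This is the information cascade of [1], [2]. Wei and Anastasopoulos [3] proposed a self-interested coordinator as a remedy. Each agent pays him a tax, reports her signal, and receives a recommendation.

A general mechanism may depend on every past action and report. The main theorem of [3] says that far less is needed (Theorem 2 there for finite horizons, Theorem 3 for the discounted infinite horizon). The coordinator needs only the current report, the sum of the earlier reports, and the public belief about that sum, and Bellman equations characterize his optimal strategy. The proof builds one Markov decision process (MDP) on beliefs about report sequences and another on beliefs about their sum. It shows that averaging a recommendation rule preserves incentives, taxes and transitions. It then uses backward induction or, for the infinite horizon, a one-shot deviation argument and the existence theory of discounted MDPs.

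We replace these steps with two inequalities:

- In expectation, an agent pays at most the amount by which her accuracy exceeds her predecessor's.
- No agent is more accurate than the best estimate based on all signals so far.

Majority rule makes both tight at every time. It is therefore optimal, and it is visibly summary-based.

### A. Specific Contributions

We keep the assumptions of [3]: a binary state, binary symmetric signals, enforced obedience, and indifference resolved in the coordinator's favor.

- We show that one stationary summary-based rule maximizes revenue among all feasible mechanisms, for every finite horizon and for the discounted infinite horizon (Theorem 1). Its recommendations do not even use the public belief.
- We deduce the Bellman equations, with an explicit solution at every belief (Theorem 2). Theorems 1 and 2 together contain Theorems 2 and 3 of [3]. Their proofs use only Bayes' rule and summation.
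- As by-products, we obtain the optimal revenue in closed form and a short proof of the welfare result [3, Theorem 4].

### B. Related Literature

The model, the summary and the majority rule with its tie-breaking all come from [3]. That paper shows that the rule is truthful and estimates the state optimally, and uses it as one part of a suboptimal mechanism. Our addition is that the rule maximizes *revenue* when used throughout. The averaging step in [3] is related to the reduction to memoryless policies in [4] and to information compression in [5], [6]. We use no such reduction.

The fact that an agent can match a predecessor by imitation is the improvement principle of social learning [7], [8]. The closest argument to ours is due to Kuwahara and Sugano [9, Lemma 1 and Theorem 1], who combine imitation with a telescoping sum to find an optimal way to sell information. Their seller knows the state, and their buyers have no signals of their own and choose their actions freely, so imitation is automatically the best outside option. Here the coordinator must elicit what he knows, and an agent's own signal can make imitation strictly suboptimal. Lemma 1 shows that majority rule, with the right tie-breaking, overcomes both difficulties.

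Section II recalls the model, and Section III states the equilibrium constraints. Section IV gives the main results. Section V revisits the suboptimal mechanism of [3], Section VI compares revenues, and Section VII concludes. Proofs are in the Appendix, of which the main results need only parts A–C.

## II. Model

### A. Sequential Bayesian Learning without a Coordinator

The state $W$ is uniform on $\{-1,+1\}$. Fix $p\in(0,1/2)$ and let $\bar p=1-p$. Given $W=w$, the signals $Y_1,Y_2,\ldots\in\{-1,+1\}$ are independent with law $Q(\cdot|w)$, where $Q(w|w)=\bar p$. Agent $t$ sees $Y_t$ and the earlier actions $A^{t-1}=(A_1,\ldots,A_{t-1})$. She takes an action $A_t\in\{-1,+1\}$ and earns $1\{A_t=W\}$.

For $n\in\mathbb Z$, let $q(\cdot|n)$ be the distribution on $\{-1,+1\}$ with odds $q(+1|n)/q(-1|n)=(\bar p/p)^n$. A signal $y$ multiplies these odds by $(\bar p/p)^y$. Hence, as functions of $w$,

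$$q(w|n)\,Q(y|w)\ \propto\ q(w|n+y). \tag{1}$$

### B. Sequential Bayesian Learning with a Coordinator

The coordinator commits to a mechanism $f=(f^e,f^x)$. Agent $t$ decides whether to join before seeing $Y_t$. If she declines, she acts on $(A^{t-1},Y_t)$. If she joins, she pays $f^x_t(A^{t-1})$, sees $Y_t$, and privately reports $M_t\in\{-1,+1\}$. She must then take the recommended action $A_t\sim f^e_t(\cdot|A^{t-1},M^t)$. The *summary* is defined by $N_1=0$ and $N_{t+1}=N_t+M_t$.

The Bellman equations concern every belief $\eta\in\Delta(\mathbb Z)$, so we allow a general starting point. In the *problem started at $\eta$*, the pair $(N_1,W)$ has law $\eta(n)q(w|n)$. Given this pair, the signals are independent with law $Q(\cdot|W)$. Only the coordinator sees $N_1$, and $f^e$ may depend on it. The original problem is the case $\eta=1_0$, where $1_n$ is the point mass at $n$.

Throughout, the horizon $T$ and discount factor $\delta$ satisfy

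$$T<\infty,\ \ 0<\delta\le1,\qquad\text{or}\qquad T=\infty,\ \ 0<\delta<1. \tag{2}$$

The finite-horizon problem of [3] has $\delta=1$.

## III. Perfect Bayesian Equilibrium

As in [3], the coordinator optimizes over mechanisms under which all agents join and report $M_t=Y_t$. All probabilities refer to this play, so we omit the participation decisions from the history.

### A. Consistent Beliefs

Under any mechanism, the probability of $(n_1,w,y^t,a^{t-1})$ is

$$\eta(n_1)\Big[q(w|n_1)\prod_{\tau<t}Q(y_\tau|w)\Big]\Big[\prod_{\tau<t}f^e_\tau(a_\tau|a^{\tau-1},n_1,y^\tau)\Big]Q(y_t|w).$$

By (1), the first bracket is $q(w|n_t)$ times a factor free of $(w,y_t)$. The second bracket is also free of $(w,y_t)$. Summing over all $(n_1,y^{t-1})$ with $n_t=n$ and normalizing gives

$$\mathbb P(N_t=n,\,W=w,\,Y_t=y\mid A^{t-1})=\eta_t(n)\,q(w|n)\,Q(y|w), \tag{3}$$

where $\eta_t(n):=\mathbb P(N_t=n\mid A^{t-1})$ is the *public belief*.

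### B. Agents' Rationality

An agent who declines uses the best guess of $W$ based on $(A^{t-1},Y_t)$. By (3), her expected payoff given $A^{t-1}$ is $o(\eta_t)$, where

$$o(\eta):=\sum_y\max_w\sum_n\eta(n)q(w|n)Q(y|w).$$

A mechanism is *feasible* if two conditions hold at every public history of positive probability.

- *Truth-telling (TT).* For either signal, an honest report gives the agent at least as high a probability of $A_t=W$ as a false one.
- *Individual rationality (IR).* The tax satisfies
$$f^x_t(A^{t-1})\le \mathbb P(A_t=W\mid A^{t-1})-o(\eta_t). \tag{4}$$

Both inequalities are weak, because ties are resolved in the coordinator's favor.

*Remark (off-path histories).* Each agent moves once, so play after an off-path public history affects neither these constraints nor the revenue. Any feasible mechanism can be completed so that TT and IR hold there too. Given the belief $\beta(w,m^{t-1})$ held at such a history, recommend a maximizer of $w\mapsto\beta(w,m^{t-1})Q(m_t|w)$ and charge the tax that makes IR bind. An honest report then yields the best action for each $m^{t-1}$.

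### C. Coordinator's Rationality

The coordinator maximizes

$$R(f):=\mathbb E\sum_{t=1}^T\delta^{t-1}f^x_t(A^{t-1})$$

over feasible mechanisms. Taxes are constrained only by (4), so he sets them to give equality there. Following [3], such a mechanism is called *feasible and profit maximizing* (FPM). From now on taxes have this form, and in particular they lie in $[-1,1]$.

## IV. Summary-Based Mechanism Design

### A. Partial Strategies

A *summary-based partial strategy* $\theta(a|n,m)$ gives the probability of recommending $a$ at summary $n$ and report $m$. A *summary-based strategy* uses $\theta_t=\phi_t[\eta_t]$ at time $t$. It is *stationary* if $\phi_t$ does not depend on $t$.

By (3), $\theta$ satisfies TT at belief $\eta$ exactly when

$$\sum_{n,w}\eta(n)q(w|n)Q(y|w)\big[\theta(w|n,y)-\theta(w|n,-y)\big]\ge0,\qquad y=\pm1. \tag{5}$$

Let $S(\eta)$ be the set of such $\theta$. The corresponding tax is

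$$r(\eta,\theta):=\sum_{n,w,y}\eta(n)q(w|n)Q(y|w)\theta(w|n,y)-o(\eta).$$

The next belief $\eta'$ is the conditional law of $n+y$ given $a$, under the joint law $\eta(n)q(w|n)Q(y|w)\theta(a|n,y)$. It takes at most two values. These are the feasible set, reward and transition of [3, Decision Process 2].

The "no switch if indifference" partial strategy $\theta^N$ of [3] recommends

$$\operatorname{sign}(n)\quad\text{if }n\ne0,\qquad\qquad m\quad\text{if }n=0.$$

Equivalently, it recommends $\operatorname{sign}(n+m)$ and breaks a tie toward $\operatorname{sign}(n)$. The *majority mechanism* is the stationary strategy with $\phi_t[\eta]=\theta^N$ for all $t$ and $\eta$.

**Lemma 1.**

1. *At $(n,m)$, the rule $\theta^N$ recommends a maximizer of $q(\cdot|n+m)$. Moreover, $\theta^N\in S(\eta)$ for every $\eta$.*
2. *If $\theta^N$ is used at time $t$, then copying $A_t$ is an optimal outside action for agent $t+1$. That is, $o(\eta_{t+1})=\mathbb P(A_t=W\mid A^t)$.*

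*Proof:* See Appendix A.

### B. Summary-Based Control

In the problem started at $\eta$, the best accuracy achievable from $N_1$ and $t$ signals is

$$c_t(\eta):=\mathbb E\max_w q(w\,|\,N_1+Y_1+\cdots+Y_t).$$

This number does not depend on the mechanism. Put $\lambda_t=(1-\delta)\delta^{t-1}$ for $t<T$, and $\lambda_T=\delta^{T-1}$ if $T<\infty$. These weights are nonnegative and sum to one.

**Theorem 1.** *Let $(T,\delta)$ satisfy (2), and start the problem at any $\eta\in\Delta(\mathbb Z)$. The majority mechanism maximizes revenue among all feasible mechanisms, and its revenue is*

$$V_T(\eta):=\sum_{t=1}^T\lambda_t\,c_t(\eta)-o(\eta). \tag{6}$$

*In particular, the restriction to stationary summary-based strategies loses no revenue.*

*Proof:* See Appendix B.

### C. Bellman Equations for Finite and Infinite Horizons

Since Theorem 1 holds from every starting belief, the Bellman equations follow from it. Set $V_0=0$ and use the convention $\infty-1=\infty$.

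**Theorem 2.** *Let $(T,\delta)$ satisfy (2).*

1. *For every $\eta\in\Delta(\mathbb Z)$,*
$$V_T(\eta)=\max_{\theta\in S(\eta)}\Big\{r(\eta,\theta)+\delta\,\mathbb E\big[V_{T-1}(\eta')\mid\eta,\theta\big]\Big\}, \tag{7}$$
*and $\theta^N$ attains the maximum.*
2. *A feasible summary-based strategy is optimal if and only if, for each $t$, almost surely $\theta_t$ attains the maximum in (7) at belief $\eta_t$ and remaining horizon $T-t+1$.*
3. *The recursion (7) determines the finite-horizon values. For $T=\infty$, its only bounded solution is $V_\infty$.*

*Proof:* See Appendix C.

The value function $\tilde V_t$ of [3] is our $V_{T-t+1}$.

*Remark.* The infinite-horizon equation in [3] is printed without the factor $\delta$ that its discounted objective requires, and we have restored it. The rule $\theta^N$ also attains the maximum in the equation as printed, with value function $\lim_t c_t-o$. Indeed, $c_t$ is nondecreasing and bounded, and $\eta'$ takes at most two values, so one may set $\delta=1$ and let $T\to\infty$ in part 1.

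## V. Suboptimal Solutions

Lemma 1 also shortens the welfare analysis of [3]. Let

$$\mathcal L=\Big\{\eta:\ p\le\sum_n\eta(n)q(+1|n)\le\bar p\Big\}.$$

Two mechanisms are compared there, and both recommend the agent's own report when $\eta_t\in\mathcal L$. Outside $\mathcal L$, the *NSII mechanism* uses $\theta^N$, while the *BHW mechanism* recommends the publicly more likely state. BHW reproduces learning without a coordinator and collects no tax.

**Proposition 1** ([3, Theorem 4]). *Let $\eta=1_0$, $T=\infty$ and $0<\delta<1$. NSII is FPM, with nonnegative taxes and positive expected revenue. Every agent's expected utility net of tax is at least as high as under BHW, and that of agent 6 is strictly higher. Hence expected discounted net social welfare is strictly higher.*

*Proof:* See Appendix D.

## VI. Numerical Analysis

The optimal revenue in the original problem has a closed form.

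**Corollary 1.** *Let $\eta=1_0$. The majority mechanism charges agent 1 nothing and charges agent $t\ge2$ the tax $\frac12(\bar p-p)\,\eta_t(0)$. For $0<\delta<1$,*

$$V_\infty(1_0)=\frac{\bar p-p}{2}\left(\frac1{\sqrt{1-4\delta^2p\bar p}}-1\right).$$

*Proof:* See Appendix E.

At $p=0.37$ and $\delta=0.9$, the optimal revenue is about $0.133$. This is about $1.87\%$ of the BHW social welfare computed in [3], against the $0.58\%$ reported there for NSII.

The majority mechanism does not share the individual guarantee of Proposition 1. Under it, agent 3 nets $c_2(1_0)=\bar p$, whereas under BHW she obtains $c_3(1_0)>\bar p$.

## VII. Conclusion

In the binary symmetric model, summary-based mechanisms suffice because one of them attains a bound valid for all feasible mechanisms. The coordinator can charge only for gains in accuracy from one agent to the next, and majority rule collects those gains as early as possible. Tightness relies on each recommendation being at least as reliable as any one private signal. A natural next question is what happens when signals have unequal strengths, where this can fail.

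## Appendix

### A. Proof of Lemma 1

Both parts rest on one observation.

$(*)$ *A state with probability at least $\bar p$ is still a most likely state after one more signal.*

Indeed, its odds are at least $\bar p/p$, and the signal multiplies them by at least $p/\bar p$.

1) If $n\ne0$, then $q(\operatorname{sign}(n)|n)\ge\bar p$, so $(*)$ applies. If $n=0$, then $m$ is the more likely state after signal $m$. In both cases the recommendation maximizes $w\mapsto q(w|n)Q(m|w)$, and by (1) it maximizes $q(\cdot|n+m)$. Taking $m=y$ shows that the sum over $w$ in (5) is nonnegative for each $n$.

2) Condition on $(A^t,N_t)$ and use (3). If $N_t\ne0$, then $A_t=\operatorname{sign}(N_t)$ is determined by $N_t$, and it is correct with probability $q(\operatorname{sign}(N_t)|N_t)\ge\bar p$. If $N_t=0$, then $A_t=Y_t$, and it is correct with probability $\bar p$. Averaging over $N_t$ gives $\mathbb P(A_t=W\mid A^t)\ge\bar p$. By $(*)$, the action $A_t$ is a best guess for agent $t+1$ whichever signal she receives. ∎

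### B. Proof of Theorem 1

Take any FPM mechanism and let $u_t=\mathbb P(A_t=W)$. Agent $t+1$ can decline and copy $A_t$, so

$$\mathbb E\,o(\eta_{t+1})\ge u_t. \tag{8}$$

By (3) at time $t+1$,

$$u_t=\mathbb E\,q(A_t|N_{t+1})\le c_t(\eta). \tag{9}$$

The expected tax at time $t$ is $u_t-\mathbb E\,o(\eta_t)$, and $\eta_1=\eta$. Therefore

$$\begin{aligned}
R(f)&\le u_1-o(\eta)+\sum_{t=2}^T\delta^{t-1}(u_t-u_{t-1})\\
&=\sum_{t=1}^T\lambda_tu_t-o(\eta)\ \le\ V_T(\eta).
\end{aligned}$$

The series converge absolutely when $T=\infty$. By Lemma 1, the majority mechanism is feasible and gives equality in (8) and (9) for every $t$. Its revenue is thus $V_T(\eta)$. ∎

### C. Proof of Theorem 2

1) Fix $\theta\in S(\eta)$. Use $\theta$ at time 1 and $\theta^N$ afterwards. This mechanism is feasible by Lemma 1. Given $A_1$, the pair $(N_2,W)$ has law $\eta'(n)q(w|n)$ by (3), and the later signals are conditionally independent with law $Q(\cdot|W)$. The continuation is therefore the majority mechanism started at $\eta'$. So the total revenue is the expression in braces in (7). By Theorem 1 it is at most $V_T(\eta)$, with equality for $\theta=\theta^N$.

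2) For a feasible summary-based strategy $f$, part 1 gives

$$g_t:=V_{T-t+1}(\eta_t)-r(\eta_t,\theta_t)-\delta\,\mathbb E\big[V_{T-t}(\eta_{t+1})\mid\eta_t,\theta_t\big]\ge0.$$

Since $V_0=0$ and $|V_\infty|\le1$, the sum $\sum_{t=1}^T\delta^{t-1}\mathbb E\,g_t$ telescopes to $V_T(\eta)-R(f)$. It vanishes exactly when every $g_t$ is zero almost surely.

3) The finite recursion starts from $V_0=0$, so its solution is unique. For $T=\infty$, any bounded solution $V$ satisfies $\sup|V-V_\infty|\le\delta\sup|V-V_\infty|$, and hence equals $V_\infty$. ∎

### D. Proof of Proposition 1

The coupling and the test history below follow [3].

On $\mathcal L$, following one's signal is an optimal outside action. Recommending the report therefore satisfies TT and carries zero tax. Outside $\mathcal L$, Lemma 1 gives TT and

$$r(\eta,\theta^N)=\sum_{y,n}\max_w\,\eta(n)q(w|n)Q(y|w)-o(\eta)\ge0.$$

Run both mechanisms on the same signals, writing $A_t,\eta_t$ for NSII and $B_t$ for the BHW actions. The two agree until the belief first leaves $\mathcal L$. From then on, BHW repeats one action determined by that belief. Thus $B_t$ is a function of $(A^{t-1},Y_t)$, so it is available as an outside action under NSII. Agent $t$'s expected net utility under NSII is therefore $\mathbb E\,o(\eta_t)\ge\mathbb P(B_t=W)$.

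For strictness, suppose $Y_1=Y_2=+1$. Then $\eta_3=1_2$, and $B_t=+1$ for all $t$. NSII recommends $+1$ at times 3 and 4 whatever the reports, so the public probability of $W=+1$ stays at $q(+1|2)>\bar p$. At time 5, the rule $\theta^N$ is used and the best outside action is $+1$. The recommendation is $-1$ exactly when $Y_3=Y_4=Y_5=-1$. In that case $N_6=-1$ and the state $-1$ is strictly more likely, so this fifth tax is positive.

Moreover, $A_5=-1$ then reveals that $N_6=-1$. If also $Y_6=-1$, the outside action $B_6=+1$ is strictly suboptimal. This event has positive probability, so $\mathbb E\,o(\eta_6)>\mathbb P(B_6=W)$. ∎

### E. Proof of Corollary 1

Agent 1 has accuracy $\bar p$ whether or not she joins. For $t\ge2$, Lemma 1 shows that the tax is the gain in accuracy of $A_t$ over $A_{t-1}$, given $A^{t-1}$. If $N_t\ne0$, both actions equal $\operatorname{sign}(N_t)$. If $N_t=0$, then by (3) their accuracies are $\bar p$ and $1/2$. The tax is thus $(\bar p-\frac12)\eta_t(0)=\frac12(\bar p-p)\eta_t(0)$.

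Finally, $\mathbb E\,\eta_t(0)=\mathbb P(N_t=0)$ is zero for even $t$ and equals $\binom{2k}{k}(p\bar p)^k$ for $t=2k+1$. The revenue formula follows from $\sum_{k\ge1}\binom{2k}{k}x^k=(1-4x)^{-1/2}-1$ at $x=\delta^2p\bar p$. ∎
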